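\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{When is the weak law of the functional Hill process infinitely divisible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Fr\'echet and Gumbel domains, the non-Gaussian limit of the functional Hill process is a series of independent exponential variables. In the Weibull domain, with extreme value index $-\gamma$, it is a series of dependent variables. We ask whether its law is still infinitely divisible, and find that the answer does not depend on the weight. For $\gamma\geq1$ the law is an extended generalized gamma convolution. For $\gamma<1$ it has no non-degenerate infinitely divisible factor. The limit is infinitely divisible as a process only for $\gamma=1$. We also prove that a non-zero real linear combination of limiting extreme order statistics is infinitely divisible exactly when the index lies outside $(-1,0)$, a criterion known before for a single order statistic. In finite samples, every $L$-statistic from a Pareto law, or from a gamma or Weibull law of shape at most one, is self-decomposable.

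\bigskip\noindent
\emph{\textbf{Keywords:}} Functional Hill process; Extreme value theory; Infinite divisibility; Generalized gamma convolution; $L$-statistics
\end{abstract}

\section{Introduction}\label{sec1}

We consider independent and identically distributed (iid) positive random variables $X_1,X_2,\dots$ with distribution function $F$. The variables $Y_i=\log X_i$ have distribution function $G(x)=F(e^x)$ and order statistics $Y_{1,n}\leq\dots\leq Y_{n,n}$. By a \emph{weight} we mean a nondecreasing function $f$ on $\{0,1,2,\dots\}$, not identically zero, with $f(0)=0$. Its increments are $a_j=f(j)-f(j-1)$. For $1\leq k<n$, the functional Hill process of D\`eme et al.\ (2012) is
\begin{equation}
T_n(f)=\sum_{j=1}^{k}f(j)\,(Y_{n-j+1,n}-Y_{n-j,n}).
\end{equation}
Hill's estimator is $T_n(f)/k$ with $f(j)=j$.

Let $e_1,e_2,\dots$ be iid unit exponential variables and $\Gamma_j=e_1+\dots+e_j$. We write $G\in D(G_\xi)$ when $G$ is in the domain of attraction of the extreme value law of index $\xi$. There are then constants $A_n>0$ and $b_n$ such that the variables $(Y_{n-j+1,n}-b_n)/A_n$, for finitely many fixed $j$, converge jointly in law to
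\begin{equation}\label{Z}
Z_j=(\Gamma_j^{-\xi}-1)/\xi\qquad(Z_j=-\log\Gamma_j\text{ if }\xi=0);
\end{equation}
see de Haan and Ferreira (2006, Section 2.1).

For $F$ in the Fr\'echet or Gumbel domain, the non-Gaussian limits of $T_n(f)$ found by D\`eme et al.\ (2012) as $k\to\infty$ are multiples of $\sum_jf(j)(E_j-1)/j$, with iid unit exponential $E_j$. Fall et al.\ (2013) took up the Weibull domain, $\xi=-\gamma<0$. They reduced the self-normalized statistic to
\begin{equation}\label{W}
W_k(f)=\sum_{j=1}^ka_j\,(S_{j,k}-\E S_{j,k}),\qquad S_{j,k}=\exp\Big(-\gamma\sum_{h=j}^kE_h/h\Big).
\end{equation}
These summands are dependent, which is what led those authors to martingale methods. Under a summability condition on $f$, the sequence $k^\gamma W_k(f)$ has a non-degenerate limit $\Lambda_\gamma(f)$, again a series with dependent terms.

We ask whether this dependence can be removed at the level of laws. Is $\Lambda_\gamma(f)$ a limit of sums of small independent variables, as in the other two domains? In other words, is it infinitely divisible (ID)? The question does not seem to have been raised. The answer has three parts.

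\medskip\noindent
(1) For $\gamma\geq1$, $\Lambda_\gamma(f)$ is a limit in law of linear combinations of independent gamma variables. The same holds for every real linear combination of such limits.

\medskip\noindent
(2) For $\gamma<1$, $\Lambda_\gamma(f)$ has no non-degenerate ID factor.

\medskip\noindent
(3) The process $f\mapsto\Lambda_\gamma(f)$ is ID only for $\gamma=1$.

\medskip
The closest earlier result concerns one order statistic: $Z_j$ is ID if and only if $\xi\notin(-1,0)$. The case $|\xi|\geq1$ is in Bondesson (1992), and Bosch and Simon (2013) completed the criterion. We extend it to all non-zero real linear combinations of the $Z_j$.

Several closure theorems are also relevant. Bondesson (2015) proved that independent products of generalized gamma convolutions (GGC) are GGC. Kloster (2026) obtained a version on the real line when one factor has a hyperbolically completely monotone (HCM) density. Proofs that powers $X^q$, $q\geq1$, of a GGC variable are GGC have been proposed by Sj\"odin (2026) and by Wang and Yin (2026). Bondesson's theorem handles $\sum c_jZ_j$ when $\xi>0$ and all $c_j\geq0$, because the independent factors $e^{\xi E_h/h}$ are then Pareto variables. In the Weibull domain these factors are bounded, hence not ID, and that route is closed. We work instead with the joint density of the spacings, and use none of these closure theorems.

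Section \ref{sec2} proves a general theorem on linear forms of dependent variables. Section \ref{sec3} answers the question. Section \ref{sec4} treats finite samples and the other domains of attraction. A discussion and an appendix of computations close the paper.

\section{A gamma convolution tool}\label{sec2}

We need three facts from Bondesson (1992).

\begin{itemize}
\item[(B1)] (Section 3.1.) The GGC laws are the weak limits of finite convolutions of gamma laws. Their Laplace transforms are exactly the functions
\[
\phi(\lambda)=\exp\Big(-\delta\lambda-\int_{(0,\infty)}\log(1+\lambda y)\,\nu(dy)\Big),
\]
with $\delta\geq0$ and $\nu$ a positive measure such that $\int\log(1+y)\,\nu(dy)<\infty$.
\item[(B2)] (Theorem 6.1.1.) A law on $[0,\infty)$ is GGC if and only if its Laplace transform $\phi$ is HCM. This means that for each $u>0$, $\phi(uv)\phi(u/v)$ is a completely monotone function of $v+1/v$.
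\item[(B3)] (Chapter 7.) Thorin's class $\T$ of extended GGC is the smallest class of laws on $\R$ that contains the gamma laws and their reflections and is closed under convolution and weak limits. It is invariant under affine maps. Its members are self-decomposable, hence ID.
\end{itemize}
We write $X\in\T$ when the law of $X$ belongs to $\T$.

Let $\HH$ be the set of positive differentiable functions $g$ on $(0,\infty)$ such that
\[
-\frac{g'(t)}{g(t)}=b+\int_{[0,\infty)}\frac{\rho(dy)}{t+y},\qquad t>0,
\]
for some $b\geq0$ and some positive measure $\rho$. This set is closed under products and under the shifts $g\mapsto g(\cdot+\varepsilon)$, $\varepsilon>0$. It contains $e^{-t}$ and $t^{-\beta}$ for $\beta\geq0$. It contains $e^{-t^\alpha}$ for $0<\alpha<1$, with $\rho(dy)$ proportional to $y^{\alpha-1}dy$. For $g\in\HH$ and $\varepsilon>0$,
\begin{equation}\label{shift}
\frac{g(t+\varepsilon)}{g(\varepsilon)}=\exp\Big(-bt-\int\log\Big(1+\frac t{y+\varepsilon}\Big)\rho(dy)\Big)
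\end{equation}
is the Laplace transform of a GGC. In particular $g$ is completely monotone and log-convex.

\begin{theorem}\label{th1}
Let $\ell_1,\dots,\ell_p$ be non-zero linear forms on $\R^d$ with nonnegative coefficients, and let $g_1,\dots,g_p\in\HH$. If the random vector $D$ has density $\prod_{q=1}^pg_q(\ell_q(x))$ on $(0,\infty)^d$, then $\langle c,D\rangle\in\T$ for every $c\in\R^d$.
\end{theorem}

\head{Remark.} Step 1 below is the hyperbolic substitution of Thorin and Bondesson. It belongs to the theory of multivariate HCM densities (Bondesson, 2009; Sj\"odin, 2015), and we claim no novelty for it. Step 2 uses the link between GGC and Dirichlet means (Cifarelli and Regazzini, 1990; James et al., 2008). The point of the proof is that homogeneity lets one pass from positive to arbitrary coefficients, and that one extra coordinate produces homogeneity.

\head{Proof of Theorem \ref{th1}:} In the first two steps, $D$ has instead a probability density of the form
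\begin{equation}\label{hom}
\pi(x)=Ce^{-\langle b,x\rangle}\prod_{i=1}^dx_i^{s_i-1}\prod_q\ell_q(x)^{-\beta_q},
\qquad b\in(0,\infty)^d,\quad s_i,\beta_q>0 .
\end{equation}

\emph{Step 1: positive coefficients.} Let $c\in(0,\infty)^d$ and $\phi(\lambda)=\E e^{-\lambda\langle c,D\rangle}$. For $u>0$ and $z\in\R$,
\[
\phi(ue^{-z})\phi(ue^{z})=\iint\exp\big(-ue^{-z}\langle c,x\rangle-ue^{z}\langle c,x'\rangle\big)\pi(x)\pi(x')\,dx\,dx'.
\]
Substitute $x_i=r_ie^{\theta_i}$ and $x_i'=r_ie^{-\theta_i}$. Then $dx_i\,dx_i'=2r_i\,dr_i\,d\theta_i$ and $x_ix_i'=r_i^2$. Moreover, writing $\ell_q(x)=\sum_i\ell_{qi}x_i$,
\begin{align*}
ue^{-z}\langle c,x\rangle+ue^{z}\langle c,x'\rangle&=2u\sum_ic_ir_i\cosh(\theta_i-z),\\
\langle b,x+x'\rangle&=2\sum_ib_ir_i\cosh\theta_i,\\
\ell_q(x)\ell_q(x')&=\sum_{i,j}\ell_{qi}\ell_{qj}r_ir_j\cosh(\theta_i-\theta_j).
\end{align*}
Put $\theta_{-1}=0$ and $\theta_0=z$, and apply $w^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty e^{-sw}s^{\beta-1}ds$ to each $w=\ell_q(x)\ell_q(x')$. By Tonelli's theorem, $\phi(ue^{-z})\phi(ue^z)$ is a mixture, with positive weights free of $z$, of integrals
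\begin{equation}\label{cosh}
\int_{\R^d}\exp\Big(-\sum_{-1\leq i<j\leq d}J_{ij}\cosh(\theta_i-\theta_j)\Big)d\theta_1\cdots d\theta_d .
\end{equation}
Here the $J_{ij}\geq0$ are free of $z$, and $J_{-1,j}>0$ for $j\geq1$.

The terms of the sum that involve $\theta_d$ add up to $\frac12(Ae^{-\theta_d}+A'e^{\theta_d})$, where $A=\sum_{i<d}J_{id}e^{\theta_i}$ and $A'=\sum_{i<d}J_{id}e^{-\theta_i}$. With $s=A'e^{\theta_d}/2$,
\[
\int_\R e^{-(Ae^{-\theta_d}+A'e^{\theta_d})/2}d\theta_d=\int_0^\infty\exp\Big(-s-\frac1{4s}\sum_{i,j<d}J_{id}J_{jd}\cosh(\theta_i-\theta_j)\Big)\frac{ds}s .
\]
So (\ref{cosh}) is a positive mixture of integrals of the same type with $d-1$ variables. After $d$ such reductions, $\phi(ue^{-z})\phi(ue^z)$ is a positive mixture of functions $e^{-J\cosh z}$, $J\geq0$. By (B2), $\langle c,D\rangle$ is GGC.

\emph{Step 2: real coefficients.} Apart from its exponential factor, (\ref{hom}) is homogeneous of degree $\kappa-d$, where $\kappa=\sum s_i-\sum\beta_q$. Polar coordinates show that $\kappa>0$, that $R=\langle b,D\rangle$ has the standard gamma law of shape $\kappa$, and that $R$ is independent of $D/R$.

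Given $c\in\R^d$, choose $M>0$ with $c+Mb\in(0,\infty)^d$. The variable $V=\langle c+Mb,D\rangle/R$ is independent of $R$ and stays in a compact subset of $(0,\infty)$. By Step 1, $RV$ is GGC, so (B1) gives
\[
\E(1+\lambda V)^{-\kappa}=\exp\Big(-\delta\lambda-\int\log(1+\lambda y)\,\nu(dy)\Big),\qquad\lambda>0 .
\]
Apply $-\lambda\frac d{d\lambda}\log$ to both sides and let $\lambda\to\infty$. The left side tends to $\kappa$, and the right side is $\delta\lambda+\int\lambda y(1+\lambda y)^{-1}\nu(dy)$. Hence $\delta=0$ and $\nu$ has total mass $\kappa$. With $\zeta=1/\lambda$ the identity becomes
\[
\E(\zeta+V)^{-\kappa}=\exp\Big(-\int\log(\zeta+y)\,\nu(dy)\Big).
\]
By analytic continuation it holds for $\zeta\in\mathbb C\setminus(-\infty,0]$, with principal branches.

Take $\zeta=-M+\mathrm i/s$ with $s>0$. For real $y$, the argument of $\zeta+y$ lies in $(0,\pi)$, so
\[
\log(-\mathrm is)+\log(\zeta+y)=\log(1-\mathrm is(y-M)).
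\]
Multiply the identity by $(-\mathrm is)^{-\kappa}$. Since $\nu$ has mass $\kappa$ and $\langle c,D\rangle=R(V-M)$, we obtain
\[
\E e^{\mathrm is\langle c,D\rangle}=\E(1-\mathrm is(V-M))^{-\kappa}=\exp\Big(-\int\log(1-\mathrm is(y-M))\,\nu(dy)\Big).
\]
Conjugation extends this to $s<0$. Splitting the integral at $y=M$ shows that $\langle c,D\rangle$ has the law of a difference of two independent GGC variables. Thus $\langle c,D\rangle\in\T$.

\emph{Step 3: removing homogeneity.} Call a positive integrable function on $(0,\infty)^d$ \emph{good} if, once it is normalized to a density, all linear forms have laws in $\T$. By (B3), a positive $L^1$ limit of good functions is good.

Write $|x|=\sum_{i=1}^dx_i$. For $\varepsilon,N>0$, the function
\[
\frac{N^N}{\Gamma(N)}x_0^{N-1}e^{-Nx_0}\,e^{-\varepsilon|x|}\prod_q\Big(\frac{x_0}{x_0+\ell_q(x)}\Big)^{\beta_q}
\]
is integrable on $(0,\infty)^{d+1}$ and proportional to a density of the form (\ref{hom}). By Step 2, its integral over $x_0$ is good. As $N\to\infty$, the gamma factor concentrates at $x_0=1$. By dominated convergence, with bound $e^{-\varepsilon|x|}$, every function
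\[
e^{-\varepsilon|x|}\prod_q(1+\ell_q(x))^{-\beta_q}
\]
is good, whatever the number of forms.

By (\ref{shift}) and (B1), each $g_q(t+\varepsilon)/g_q(\varepsilon)$ is a pointwise limit of finite products $\prod_i(1+y_it)^{-\beta_i}$ with $y_i,\beta_i>0$. The same domination shows that $e^{-\varepsilon|x|}\prod_qg_q(\ell_q(x)+\varepsilon)$ is good. As $\varepsilon\downarrow0$, this function increases to the density in the theorem, which is therefore good. \hfill$\square$

\section{Main Results}\label{sec3}

We first identify the limit to be studied. Fix $\gamma>0$. Like Fall et al.\ (2013), we use the pure model $y_0-G^{-1}(1-u)=u^\gamma$, $0<u<1$, where $y_0$ is the upper endpoint of $G$.

Set $E_h=h\log(\Gamma_{h+1}/\Gamma_h)$. It is classical that the $E_h$ are iid unit exponential and that $\mathcal F_k=\sigma(E_1,\dots,E_k)$ is independent of $(\Gamma_j)_{j>k}$. With this choice, $S_{j,k}=(\Gamma_j/\Gamma_{k+1})^\gamma$ in (\ref{W}). Uniform order statistics have the joint law of the ratios $\Gamma_j/\Gamma_{n+1}$. Hence, jointly in $f$,
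\[
T_n^*(f):=\frac{T_n(f)}{y_0-Y_{n-k,n}}=_d\sum_{j=1}^kf(j)(S_{j+1,k}-S_{j,k})=f(k)-\sum_{j=1}^ka_jS_{j,k},
\]
where $S_{k+1,k}=1$. Thus $\E T_n^*(f)-T_n^*(f)=_dW_k(f)$.

Put $\mu_j=\E\Gamma_j^\gamma=\Gamma(j+\gamma)/\Gamma(j)$ and consider the condition
\begin{equation}
Q(f):=\sum_{i,j\geq1}a_ia_j\frac{(ij)^\gamma}{\max(i,j)}<\infty .\tag{K}
\end{equation}
The weight $f_\tau(j)=j^\tau$, $\tau>0$, satisfies (K) if and only if $\tau+\gamma<1/2$. The weight $1-(j+1)^{-\beta}$, $\beta>0$, satisfies it if and only if $\beta>\gamma-1/2$.

\begin{proposition}\label{pr1}
The series
\begin{equation}\label{Lam}
\Lambda_\gamma(f)=\sum_{j\geq1}a_j(\Gamma_j^\gamma-\mu_j)
\end{equation}
converges in $L^2$ if and only if (K) holds. In that case its variance is positive, and $k^\gamma W_k(f)\to\Lambda_\gamma(f)$ almost surely and in $L^2$.
\end{proposition}

\head{Remark.} This proposition is only a preliminary. Poisson functionals of this kind are familiar limits for sums of extreme values (Cs\"org\H o et al., 1991; Viharos, 1993). Fall et al.\ (2013) consider $W_k(f_\tau)$, $\tau<1/2$, without rescaling, and that limit is zero. Indeed, the proof below gives $\mathrm{Var}(\mu_{k+1}S_{j,k})\leq\mathrm{Var}(\Gamma_j^\gamma)\leq Cj^{2\gamma-1}$, so $\|W_k(f_\tau)\|_2\leq C'k^{-\gamma}\sum_{j\leq k}j^{\tau+\gamma-3/2}\to0$.

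\medskip
We regard $\Lambda_\gamma$ as a process indexed by the weights satisfying (K). A process is called ID when all its finite-dimensional laws are ID.

\begin{theorem}\label{th2}
Let $f,f_1,\dots,f_p$ be weights satisfying (K).
\begin{itemize}
\item[(i)] If $\gamma\geq1$, then $\sum_qc_q\Lambda_\gamma(f_q)\in\T$ for all real $c_1,\dots,c_p$.
\item[(ii)] If $0<\gamma<1$ and $\Lambda_\gamma(f)=_dX+X'$, with $X$ and $X'$ independent and $X$ ID, then $X$ is constant.
\item[(iii)] The process $\Lambda_\gamma$ is ID if and only if $\gamma=1$.
\end{itemize}
In particular, $\Lambda_\gamma(f)$ is ID if and only if $\gamma\geq1$.
\end{theorem}

\begin{corollary}\label{co1}
For every $\gamma>0$ and every weight satisfying (K), $\Lambda_\gamma(f)$ has a unimodal density.
\end{corollary}

\head{Proof of Proposition \ref{pr1}:} By (\ref{cov}) in the appendix, $\mathrm{Cov}(\Gamma_i^\gamma,\Gamma_j^\gamma)$ lies between two positive constant multiples of $(ij)^\gamma/\max(i,j)$. Since $a_j\geq0$, this gives the convergence criterion and the positivity of the variance.

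Next, $\E(\Gamma_j^\gamma|\mathcal F_k)$ equals $\mu_{k+1}S_{j,k}$ for $j\leq k$, and $\mu_j$ for $j>k$. Therefore
\[
\mu_{k+1}W_k(f)=\E(\Lambda_\gamma(f)\mid\mathcal F_k).
\]
By the law of large numbers, $\Gamma_j^\gamma=\lim_kk^\gamma S_{j,k}$ almost surely, so $\Lambda_\gamma(f)$ is almost surely a function of $(E_h)_{h\geq1}$. The martingale convergence theorem and $\mu_{k+1}\sim k^\gamma$ finish the proof. \hfill$\square$

\head{Proof of Theorem \ref{th2}:} Put $\alpha=1/\gamma$. The vector $(\Gamma_1^\gamma,\dots,\Gamma_k^\gamma)$ has density
\begin{equation}\label{dens}
\alpha^k\,e^{-t_k^\alpha}\prod_{j=1}^kt_j^{\alpha-1},\qquad0<t_1<\dots<t_k .
\end{equation}

(i) The density of the spacings on $(0,\infty)^k$ is obtained by putting $t_j=x_1+\dots+x_j$ in (\ref{dens}). Since $\alpha\leq1$, the functions $t^{\alpha-1}$ and $e^{-t^\alpha}$ belong to $\HH$. Theorem \ref{th1} yields
\begin{equation}\label{fin}
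\sum_{j=1}^kc_j\Gamma_j^\gamma\in\T\qquad\text{for all }k\geq1,\ c\in\R^k,\ \gamma\geq1 .
\end{equation}
By (\ref{Lam}), $\sum_qc_q\Lambda_\gamma(f_q)$ is an $L^2$ limit of translates of such variables, so it belongs to $\T$.

(ii) Write $\Lambda=\Lambda_\gamma(f)$. By Lemma \ref{le1} of the appendix, $\E e^{tX}\,\E e^{tX'}=\E e^{t\Lambda}<\infty$ for all real $t$. So both factors have all exponential moments. We may center them, because $\E\Lambda=0$, and then $\E e^{tX'}\geq1$.

Let $\sigma^2$ and $\Pi$ be the Gaussian variance and the L\'evy measure of $X$. The L\'evy--Khinchin formula extends to real exponents when the exponential moments are finite (Sato, 1999, Theorem 25.17). Thus
\begin{equation}\label{LK}
\frac{\sigma^2t^2}2+\int(e^{tx}-1-tx)\,\Pi(dx)=\log\E e^{tX}\leq\log\E e^{t\Lambda}.
\end{equation}
If $\Pi\neq0$, the left side grows at least exponentially as $t\to+\infty$ or as $t\to-\infty$. By Lemma \ref{le1}, the right side grows at most polynomially. Hence $\Pi=0$. The same lemma shows that the right side is $o(t^2)$ as $t\to-\infty$, so $\sigma=0$.

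(iii) For $\gamma<1$, use (ii). For $\gamma=1$ we have $\Lambda_1(f)=\sum_i(\sum_{j\geq i}a_j)(e_i-1)$, a series of independent ID processes.

Let $\gamma>1$. The weight $f(j)=\mathbf 1\{j\geq m\}$ gives $\Lambda_\gamma(f)=\Gamma_m^\gamma-\mu_m$. If the process were ID, so would be the vector
\[
(\Gamma_m^\gamma,\ \Gamma_{m+1}^\gamma-\Gamma_m^\gamma,\ \Gamma_{m+2}^\gamma-\Gamma_{m+1}^\gamma).
\]
Its density is $g_0(t)g_1(t+x)g_2(t+x+y)$, where
\[
g_0(t)=Ct^{m\alpha-1},\qquad g_1(t)=t^{\alpha-1},\qquad g_2(t)=t^{\alpha-1}e^{-t^\alpha}.
\]
Here $(\log g_2)''(t)\geq(1-\alpha)/t^2$. For $i+j\leq2$, the function $g_0\,g_1^{(i)}g_2^{(j)}$ is $O(t^{(m+2)\alpha-5})$ at zero and decays faster than any power at infinity. It is integrable once $m\alpha\geq4$. For such $m$, Lemma \ref{le2} of the appendix shows that the vector is not ID. \hfill$\square$

\head{Proof of Corollary \ref{co1}:} For $\gamma\geq1$ the law is non-degenerate and self-decomposable. Such laws are absolutely continuous (Sato, 1999, Theorem 27.13) and unimodal (Yamazato, 1978). For $\gamma<1$ the density (\ref{dens}) is log-concave. Affine images and weak limits of log-concave laws are log-concave, and a non-degenerate log-concave law on $\R$ has a log-concave density (Dharmadhikari and Joag-Dev, 1988, Chapter 2). \hfill$\square$

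\section{Application to extreme value theory}\label{sec4}

\subsection{Finite samples and ranked jumps}

For exponential samples, every linear combination of order statistics is ID because the spacings are independent. The conclusion survives in a much wider class.

\begin{theorem}\label{th3}
Let $g\in\HH$ and let $c_1,c_2,\dots$ be real numbers.
\begin{itemize}
\item[(i)] If $g$ is a probability density, the order statistics of an iid sample from $g$ satisfy $\sum_{j=1}^nc_jX_{j,n}\in\T$ for every $n$.
\item[(ii)] Suppose that $\bar g(t)=\int_t^\infty g$ is finite for $t>0$ and that $\bar g(0+)=\infty$. Let $P_1>P_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $g$. Then $\sum_{j=1}^kc_jP_j\in\T$ for every $k$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{co2}
For a gamma or Weibull parent law, all linear combinations of order statistics, for all sample sizes, are ID if and only if the shape parameter is at most one. In that case, and for every Pareto law, they are self-decomposable and unimodal.
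\end{corollary}

This covers the median, the range, trimmed means, Gini's mean difference and the sample $L$-moments. Part (ii) and a passage to the limit show that a gamma, stable or exponentially tempered stable subordinator at a fixed time stays in $\T$ when finitely many of its largest jumps are deleted. The stable case also follows from Bondesson (2015), as explained in the introduction.

\head{Proof of Theorem \ref{th3}:} (i) The spacings have density $n!\prod_jg(x_1+\dots+x_j)$, and Theorem \ref{th1} applies.

(ii) We may take $P_j=\bar g^{-1}(\Gamma_j)$. Let $\varepsilon_n=\bar g^{-1}(n)$, so that $\varepsilon_n\to0$ and $g(\cdot+\varepsilon_n)/n$ is a probability density in $\HH$. The $k$ largest values in a sample of size $n$ from this density have the law of $(\bar g^{-1}(n\Gamma_j/\Gamma_{n+1})-\varepsilon_n)_{j\leq k}$. This vector converges almost surely to $(P_j)_{j\leq k}$. Apply (i) and (B3). \hfill$\square$

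\head{Proof of Corollary \ref{co2}:} Up to an affine map and a constant factor, the densities are $t^{\beta-1}e^{-t}$, $t^{\beta-1}e^{-t^\beta}$ and $(1+t)^{-\beta-1}$. The first two belong to $\HH$ for $0<\beta\leq1$, and the third for all $\beta>0$. For a gamma or Weibull law with $\beta>1$, $n^{1/\beta}X_{1,n}$ converges in law to a positive multiple of $\Gamma_1^{1/\beta}$, which is not ID by Theorem \ref{th2}(ii). Since weak limits of ID laws are ID, $X_{1,n}$ is ID for only finitely many $n$. \hfill$\square$

\subsection{A fixed number of extremes in any domain}

\begin{theorem}\label{th4}
Let $\xi\in\R$, let $Z_j$ be given by (\ref{Z}), and let $c\in\R^k\setminus\{0\}$.
\begin{itemize}
\item[(i)] The variable $\sum_{j\leq k}c_jZ_j$ is ID if and only if $\xi\notin(-1,0)$. It then belongs to $\T$.
\item[(ii)] The sequence $(Z_j)_{j\geq1}$ is an ID process if and only if $\xi\in\{-1,0\}$.
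\end{itemize}
\end{theorem}

\head{Remark.} For any $G\in D(G_\xi)$ and fixed $k$ with $f(k)>0$, the statistic $T_n(f)/A_n$ converges in law to the non-zero combination $\sum_{j\leq k}f(j)(Z_j-Z_{j+1})$. Part (i) therefore settles our question for fixed $k$ in every domain of attraction, with no second-order condition. This includes Hill's estimator.

\head{Proof of Theorem \ref{th4}:} For $\xi\leq-1$, part (i) is (\ref{fin}), and part (ii) was obtained in the proof of Theorem \ref{th2}(iii). For $\xi=0$, both parts follow from the expansion (\ref{log}) of $\log\Gamma_j$ in the independent variables $E_h$.

Let $\xi>0$ and $\beta=1/\xi$. Part (i) is Theorem \ref{th3}(ii) with $g(t)=\beta t^{-\beta-1}$, for which $P_j=\Gamma_j^{-\xi}$. The vector $(P_3,P_2-P_3,P_1-P_2)$ has density $g(t)e^{-t^{-\beta}}g(t+x)g(t+x+y)$. By Lemma \ref{le2} it is not ID, which gives (ii).

It remains to show that $X=\sum_{j\leq k}c_j\Gamma_j^\gamma$ is not ID when $0<\gamma=-\xi<1$. Write $X=\Gamma_k^\gamma V$, where $V=\sum_jc_j(\Gamma_j/\Gamma_k)^\gamma$ is independent of $\Gamma_k$ and $v=\|V\|_\infty\in(0,\infty)$. Then
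\[
\log\mathbb P(|X|>x)\sim-(x/v)^{1/\gamma},\qquad\log\E e^{tX}=O(|t|^{1/(1-\gamma)}),
\]
as $x\to\infty$ and $|t|\to\infty$. Suppose that $X$ is ID. The equality in (\ref{LK}), applied to $X-\E X$, and the second estimate make $X$ Gaussian. The first estimate then forces $\gamma=1/2$ and $\mathrm{Var}(X)=v^2/2$. The bound
\[
\mathbb P(|X|>x)\leq\mathbb P(\Gamma_k>x^2/v^2)=O(x^{2k-2}e^{-x^2/v^2})
\]
forces $\E X=0$. Comparing absolute moments now gives
\[
\E|V/v|^s=\frac{\Gamma(k)\,\Gamma((s+1)/2)}{\sqrt\pi\,\Gamma(k+s/2)}\sim Cs^{1/2-k},\qquad s\to\infty .
\]
But $V$ is an affine function of $(\sqrt{\Gamma_j/\Gamma_k})_{j<k}$, which has a polynomial density on a simplex. So $V$ is constant or has a piecewise polynomial density. In both cases $\E|V/v|^s\sim C's^{-N}$ with $C'>0$ and $N$ an integer, a contradiction. \hfill$\square$

\section{Remarks and Discussion}\label{sec5}

The power weights $j^\tau$ satisfy (K) only when $\gamma<1/2$, so they always fall under Theorem \ref{th2}(ii). For them the dependence met by Fall et al.\ (2013) cannot be removed: not even one independent exponential, Poisson or Gaussian summand can be split off the limit.

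For $\xi<-1$ and for $\xi>0$, every finite linear combination of the $Z_j$ is ID although the sequence is not. Dwass and Teicher (1957) showed that such a phenomenon is possible. Theorem \ref{th4} shows that the limiting extremes of iid samples exhibit it.

Two limitations should be noted. The proof of Theorem \ref{th1} does not give the L\'evy measure in closed form. Also, for $k\to\infty$ we derived $\Lambda_\gamma(f)$ from $T_n(f)$ only in the pure model, and we did not study which perturbations of that model leave the limit unchanged.

\section{Appendix}\label{sec6}

\subsection{Moment estimates}

\subsubsection{Exact formulas}

For $i\leq j$, the ratio $\Gamma_i/\Gamma_j$ is independent of $\Gamma_j$. Hence $\E(\Gamma_i^\gamma\Gamma_j^\gamma)=(\mu_i/\mu_j)\E\Gamma_j^{2\gamma}$, and
\begin{equation}\label{cov}
\mathrm{Cov}(\Gamma_i^\gamma,\Gamma_j^\gamma)=\mu_i\mu_j\Big(\frac{\Gamma(j+2\gamma)\Gamma(j)}{\Gamma(j+\gamma)^2}-1\Big).
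\end{equation}
The bracket is positive. By Stirling's series it is asymptotic to $\gamma^2/j$, and $\mu_j\sim j^\gamma$.

Letting $k\to\infty$ in $\log\Gamma_j=\log\Gamma_{k+1}-\sum_{h=j}^kE_h/h$ gives, almost surely,
\begin{equation}\label{log}
\log\frac{\Gamma_j}j=-\delta_j-\sum_{h\geq j}\frac{E_h-1}h,\qquad\delta_j=\sum_{h\geq j}\Big(\frac1h-\log\Big(1+\frac1h\Big)\Big)\in\Big[0,\frac1j\Big].
\end{equation}

\subsubsection{Exponential moments}

\begin{lemma}\label{le1}
Let $0<\gamma<1$, assume (K), and write $\Lambda=\Lambda_\gamma(f)$. As $t\to+\infty$,
\[
\log\E e^{-t\Lambda}=o(t^2),\qquad\log\E e^{t\Lambda}=O(t^{2/(1-\gamma)}).
\]
\end{lemma}

\head{Proof of Lemma \ref{le1}:} Set $B_h=\sum_{j\leq h}a_jj^\gamma$ and $r_i=\sum_{j\geq i}a_jj^{\gamma-1}$. Expanding the squares gives $\sum_ir_i^2=Q(f)$ and $\sum_h(B_h/h)^2\leq2Q(f)$. Since $B_h$ is nondecreasing and $r_i$ is nonincreasing,
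\begin{equation}\label{small}
B_m=o(m^{1/2}),\qquad r_m=o(m^{-1/2}).
\end{equation}

Apply $1+\gamma\log x\leq x^\gamma\leq1+\gamma(x-1)$ to $x=\Gamma_j/j$ and use (\ref{log}). Taking expectations gives $j^\gamma-j^{\gamma-1}\leq\mu_j\leq j^\gamma$. Therefore
\[
-j^{\gamma-1}-\gamma j^\gamma\sum_{h\geq j}\frac{E_h-1}h\ \leq\ \Gamma_j^\gamma-\mu_j\ \leq\ j^{\gamma-1}+\gamma j^{\gamma-1}\sum_{i\leq j}(e_i-1).
\]
Let $m=\lceil t^2\rceil$. Split $\Lambda=\Lambda'+\Lambda''$ into the terms with $j<m$ and those with $j\geq m$. Multiply the last inequalities by $a_j$ and sum over $j\geq m$. All series converge in $L^2$, and we get
\[
-r_m-\sum_{h\geq m}u_h(E_h-1)\leq\Lambda''\leq r_m+\sum_{i\geq1}w_i(e_i-1),
\]
where $u_h=\gamma(B_h-B_{m-1})/h$ and $w_i=\gamma r_{\max(i,m)}$.

By (\ref{small}), $\sup u_h$ and $\sup w_i$ are $o(1/t)$, while $\sum u_h^2$ and $\sum w_i^2$ tend to zero. Since $\log\E e^{s(e_1-1)}\leq s^2$ for $0\leq s\leq1/2$, independence and Fatou's lemma yield
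\[
\log\E e^{\pm2t\Lambda''}\leq2tr_m+4t^2\Big(\sum u_h^2+\sum w_i^2\Big)=o(t^2).
\]

For the first terms we have $-B_m\leq\Lambda'\leq B_m\Gamma_m^\gamma$, with $B_m=o(t)$. The lower bound gives $\log\E e^{-2t\Lambda'}=o(t^2)$. For large $t$, the upper bound and Young's inequality give
\[
2t\Lambda'\leq t^2\Gamma_m^\gamma\leq\Gamma_m/2+Ct^{2/(1-\gamma)}.
\]
As $\E e^{\Gamma_m/2}=2^m$, we obtain $\log\E e^{2t\Lambda'}=O(t^{2/(1-\gamma)})$. The Cauchy--Schwarz inequality combines the bounds for $\Lambda'$ and $\Lambda''$. \hfill$\square$

\subsection{An obstruction to joint infinite divisibility}

\begin{lemma}\label{le2}
Let $D$ have density $g_0(t)g_1(t+x)g_2(t+x+y)$ on $(0,\infty)^3$, with $g_0>0$ and $g_1,g_2\in\HH$. Suppose that $\int_0^\infty g_0\,|g_1^{(i)}g_2^{(j)}|\,dt<\infty$ for $i+j\leq2$, and that $(\log g_2)''(t)\to\infty$ as $t\downarrow0$. Then $D$ is not ID.
\end{lemma}

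\head{Proof of Lemma \ref{le2}:} For $\lambda>0$ put
\begin{align*}
H_\lambda(x,y)&=\int_0^\infty e^{-\lambda t}g_0(t)g_1(t+x)g_2(t+x+y)\,dt,\\
\Psi_\lambda(s_1,s_2)&=\E H_\lambda(s_1e_1,s_2e_2).
\end{align*}
The functions $|g_1^{(i)}|$ and $|g_2^{(j)}|$ are nonincreasing. So $H_\lambda$ has bounded continuous derivatives up to order two on $[0,\infty)^2$. It follows that $\Psi_\lambda$ is positive and of class $C^2$ there. Since $\E e_1=\E e_1e_2=1$,
\[
K(\lambda):=\partial_1\partial_2\log\Psi_\lambda(0,0)=\partial_x\partial_y\log H_\lambda(0,0),
\]
and this number is finite.

For $s_1,s_2>0$, the product $s_1s_2\Psi_\lambda(s_1,s_2)$ is the Laplace transform of $D$ at $(\lambda,1/s_1,1/s_2)$. Suppose that $D$ is ID, with L\'evy measure $\Pi$ on $[0,\infty)^3$. The L\'evy--Khinchin formula gives
\[
\partial_1\partial_2\log\Psi_\lambda(s_1,s_2)=\frac1{(s_1s_2)^2}\int xy\,e^{-\lambda t-x/s_1-y/s_2}\,\Pi(dt,dx,dy).
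\]
This is nonincreasing in $\lambda$. Letting $s_1,s_2\to0$, we see that $K$ is nonincreasing.

On the other hand, let $\Theta_\lambda$ have density proportional to $e^{-\lambda t}g_0(t)g_1(t)g_2(t)$. Differentiating $H_\lambda$ directly gives
\[
K(\lambda)=\mathrm{Cov}\big((\log g_1g_2)'(\Theta_\lambda),\,(\log g_2)'(\Theta_\lambda)\big)+\E(\log g_2)''(\Theta_\lambda).
\]
By log-convexity, both functions inside the covariance are nondecreasing, so the covariance is nonnegative. Also $(\log g_2)''\geq0$. As $\lambda\to\infty$, $\Theta_\lambda\to0$ in probability, and therefore $K(\lambda)\to\infty$. This contradicts the monotonicity of $K$. \hfill$\square$

\end{document}
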